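\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{Proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}
\def\R{\mathbb R}
\def\e{\varepsilon}
\def\cF{\mathcal F}
\def\cS{\mathcal S}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cD{\mathcal D}
\def\cN{\mathcal N}
\def\bW{\mathbf W}

\title{Sharp Rates for Neural Network Approximation\\ of Refinable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinable functions are known to be approximated with exponential accuracy by ReLU networks of fixed width and increasing depth. We ask what the best rate is for a given width and depth. A network of width $W$ and depth $L$ outputs a linear spline with at most $(W+1)^L$ pieces, but it has only $O(W^2L)$ parameters with which to shape them. We show that for refinable functions this shortage of parameters costs only a constant factor in the width. Namely, in every $L_p$ norm, the network is at least as accurate as the best linear spline with $(W/C)^L$ freely chosen pieces. It follows that the error is $W^{-sL+o(1)}$ at each fixed depth $L$, and that at fixed width the best exponential rate per layer is comparable to $W^{-s}$. The exponent $s$ is determined by two matrices and can be much larger than the H\"older exponent. For the Daubechies scaling function with four coefficients we find $s\approx1.26$, while the iterates of the cascade algorithm cannot exceed the exponent $0.55\ldots$, however they are implemented.
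\end{abstract}

\section{Introduction}

A basic problem of Neural Network Approximation (NNA) is to find how the error of approximation of a given function depends on the size of the network. In this paper, we treat this problem for refinable functions, that is, for compactly supported solutions $\phi\ne0$ of
\begin{equation}\label{refine}
\phi(x)=\sum_{j=0}^Nc_j\phi(2x-j),\qquad c_j\in\R,\quad c_0c_N\ne0 .
\end{equation}
Comparing the supports of the two sides shows that the smallest closed interval containing the support of $\phi$ is $[0,N]$.

Let $Vg:=\sum_jc_jg(2\cdot-j)$. Daubechies et al.\ \cite{Dea} proved that if $g$ is Continuous Piecewise Linear (CPwL) and supported in $[0,N]$, then the cascade iterate $V^ng$ is the output of a ReLU network of fixed width and depth $O(n)$. When the iterates converge geometrically to $\phi$, networks of depth $L$ therefore approximate $\phi$ with error $O(\lambda^L)$ for some $\lambda<1$. We ask what the best $\lambda$ is, what happens when the depth is fixed instead of the width, and whether the cascade iterates are the right approximants.

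For $\bW=(W_1,\dots,W_L)$, let $\Upsilon^{\bW}$ be the set of functions $\R\to\R$ output by fully connected ReLU networks with $L$ hidden layers of widths $W_1,\dots,W_L$. The weights are unrestricted. As in \cite{DHP}, we write $\Upsilon^{W,L}$ when all widths equal $W$. We fix $1\le p\le\infty$ and let $\|\cdot\|$ be the norm of $L_p(\R)$. {\it When $p=\infty$, the functions being approximated are assumed to be continuous.} We compare the network error
$$
E_{\bW}(f):=\inf_{S\in\Upsilon^{\bW}}\|f-S\|,
$$
written $E_{W,L}(f)$ for constant width, with the error of free-knot spline approximation
$$
\sigma_M(f):=\inf\{\|f-S\|:\ S\text{ is CPwL on $\R$ with at most $M$ pieces}\},\qquad M\in[1,\infty).
$$
A layer of width $W$ cuts each existing piece into at most $W+1$ pieces. This gives the well-known bound (see \cite{T,DHP})
\begin{equation}\label{count}
E_{\bW}(f)\ge\sigma_{(W_1+1)\cdots(W_L+1)}(f).
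\end{equation}

In general, \eqref{count} is far from sharp, because the pieces of a network output strongly depend on each other \cite{DSD}. For instance, on the unit ball of Lipschitz functions on $[0,1]$, splines with $W^L$ pieces have uniform error $O(W^{-L})$, while the worst network error is of order $(WL)^{-2}$, up to a logarithm \cite{SYZ}. Our main result says that refinable functions attain \eqref{count}, up to a constant factor in the widths.

Throughout, $\phi\in L_p(\R)$ is a refinable function. We exclude only the trivial case where $\phi$ is affine on every interval $(k-1,k)$, $k\in\mathbb Z$, in which both errors vanish for large $W$ and $M$. We assume neither stability of the shifts of $\phi$ nor convergence of the cascade algorithm.

\begin{theorem}\label{T:main}
There is a constant $C_*$, depending only on $\phi$ and $p$, such that for all $L\ge1$ and all $W_1,\dots,W_L\ge C_*$,
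$$
\sigma_{(W_1+1)\cdots(W_L+1)}(\phi)\le E_{\bW}(\phi)\le\sigma_{(W_1/C_*)\cdots(W_L/C_*)}(\phi).
$$
\end{theorem}

To turn this into a rate, let $e(f,I)$ denote the distance in $L_p(I)$ from $f$ to the affine functions, and put
\begin{equation}\label{deftau}
\tau:=\inf\Big\{t>0:\ \sum_Ie(\phi,I)^t<\infty\Big\},\qquad s:=\frac1\tau-\frac1p,
\end{equation}
where the sum runs over the dyadic intervals $I\subset[0,N]$ of length at most one.

\begin{theorem}\label{T:rate}
We have $0<s<\infty$. There is $\kappa>0$, and for each $s'<s$ a constant $C(s')$, such that
$$
\kappa\,(W+1)^{-sL}\le E_{W,L}(\phi)\le C(s')\,(W/C_*)^{-s'L},\qquad W\ge C_*,\quad L\ge1 .
$$
In particular, $E_{W,L}(\phi)=W^{-sL+o(1)}$ as $W\to\infty$ for each fixed $L$, and for each fixed $W\ge C_*$,
$$
(W+1)^{-s}\le\liminf_{L\to\infty}E_{W,L}(\phi)^{1/L}\le\limsup_{L\to\infty}E_{W,L}(\phi)^{1/L}\le(W/C_*)^{-s}.
$$
\end{theorem}

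Thus each additional layer raises the order of approximation by exactly $s$, and every nontrivial refinable function separates every two consecutive depths. To match depth $L+1$ and width $W$, a network of depth $L$ needs width $W^{1+1/L-o(1)}$.

The realization theorem of \cite{Dea} has been extended in many directions. These include vector valued and affine refinement \cite{BG,GB}, bounded weights and general lattices (see \cite{G} and the references there), and nonstationary masks \cite{LW}. In \cite{LW}, piece counting is also used to show that certain iterates need depth proportional to $n$. These works concern the iterates, and they determine the depth up to a constant factor. Such a factor replaces $\lambda$ by a power of $\lambda$, so it leaves the questions above undecided. Comparisons with free-knot splines that hold for all functions appear in \cite{DDFHP}. There the number of knots is of order $W^2L$, and larger numbers are reached for functions that repeat a single pattern.

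Our proof has two main ingredients. The first, in \S\ref{SS:layer}, is a way to carry out an arbitrary, nonuniform block of refinement steps in a single layer. It uses the positive homogeneity of ReLU where \cite{Dea} uses a product gate. The second, in \S\ref{SS:balance}, shows that the adaptive partitions of a refinable function form balanced trees. Such a tree can be cut into $L$ levels so that a bounded number of patterns serves all the subtrees of one level. Section \ref{S:prelim} contains the preliminaries, and Section \ref{S:main} proves Theorem \ref{T:main}. Theorem \ref{T:rate} and the examples are in Section \ref{S:rate}. Section \ref{S:wavelets} gives consequences for subdivision and wavelets.

\section{Preliminaries}\label{S:prelim}

In this section, we describe the local structure of $\phi$ and relate free-knot approximation to adaptive dyadic partitions. Unless otherwise indicated, constants depend only on $\phi$ and $p$. Until Section \ref{S:wavelets}, a dyadic interval is an interval $I=[j2^{-k},(j+1)2^{-k}]$ with $k\ge0$. We let $r_I(x):=2^kx-j$, and we denote by $R_If$ the function $f\circ r_I^{-1}$ on $[0,1]$. The subscripts $0$ and $1$ stand for $I=[0,1/2]$ and $I=[1/2,1]$.

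\subsection{The local space}

Let $\phi_k:=R_{[k-1,k]}\phi$ and $\Phi:=(\phi_1,\dots,\phi_N)^T$. As in \cite{DL,Dea}, equation \eqref{refine} reads
$$
R_b\Phi=T_b\Phi,\qquad T_b:=(c_{2i-j-1+b})_{i,j=1}^N,\quad b=0,1 .
$$
Hence the space $\cF:={\rm span}\{1,x,\phi_1,\dots,\phi_N\}$ of functions on $[0,1]$ is invariant under $R_0$ and $R_1$. The next lemma is a form of the classical local linear independence of dyadic refinable functions (see \cite{Me,LM}). We include its proof because we make no assumption on the shifts of $\phi$.

\begin{lemma}\label{L:inv}
The operators $R_0$ and $R_1$ are bijections of $\cF$.
\end{lemma}

\begin{Proof}
Let $c(z):=\sum_jc_jz^j$, and suppose first that $c(z)$ and $c(-z)$ are coprime. This is always so when $N=1$. Let $T_bv=0$ and put $v(z):=\sum_{j=1}^Nv_jz^j$. The entries of $T_0v$ are the odd coefficients of $c(z)v(z)$, and those of $T_1v$ are its even coefficients, apart from the constant term, which is zero. Thus $c(z)v(z)=\pm c(-z)v(-z)$, and so $c(-z)$ divides $v(z)$. Since $c_0\ne0$, it also divides $v(z)/z$, whose degree is less than $N$. Hence $v=0$, and $T_b$ is invertible. It follows that $R_b$ maps $\cF$ onto itself.

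In the remaining case, we use induction on $N$. The greatest common divisor of $c(z)$ and $c(-z)$ is even, because it does not vanish at $0$. So $c(z)=q(z^2)w(z)$ with real polynomials $q,w$ and $\deg q\ge1$. Put $\tilde\phi:=\sum_jw_j\phi(2\cdot-j)$. Then \eqref{refine} says that $\phi=\sum_lq_l\tilde\phi(\cdot-l)$. Substituting this into the definition of $\tilde\phi$ shows that $\tilde\phi$ is refinable, with the polynomial $q(z)w(z)$, of degree less than $N$, in place of $c(z)$. By induction, $R_b$ is injective on the local space of $\tilde\phi$, and that space contains $\cF$.
\end{Proof}

Let $P$ be a linear projection of $\cF$ onto the affine functions. When $p=\infty$, we take $P$ to be interpolation at $0$ and $1$. We set
$$
U:=\ker P,\qquad d:=\dim U\ge1,\qquad\|g\|_U:=e(g,[0,1]).
$$
For an integer $J\ge1$, let $\cS_J$ be the set of $f\in L_p(\R)$ which vanish outside $[0,J]$ and whose pieces $R_{[k-1,k]}f$ belong to $\cF$ and are not all affine. Thus $\phi\in\cS_N$.

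Let $f\in\cS_J$, or let $f\in U$ and $J=1$. For a dyadic interval $I\subset[0,J]$, we define
$$
A_If:=|I|^{1/p}(R_If-PR_If)\in U .
$$
Directly from this definition,
\begin{equation}\label{local}
f=(PR_If)\circ r_I+|I|^{-1/p}(A_If)\circ r_I\quad\text{on }I,
\end{equation}
and
\begin{equation}\label{chain}
e(f,I)=\|A_If\|_U,\qquad A_{I'}f=A_{r_I(I')}A_If\quad\text{for }I'\subset I .
\end{equation}
By Lemma \ref{L:inv}, $R_bg$ is affine only if $g\in\cF$ is affine. So $A_0$ and $A_1$ are invertible on $U$, and there is a constant $0<a\le1$ such that
\begin{equation}\label{half}
e(f,I')\ge a\,e(f,I)\quad\text{whenever $I'$ is a half of $I$.}
\end{equation}
Finally, if $\cD_k$ is the partition of $[0,1]$ into $2^k$ equal intervals, then
\begin{equation}\label{delta}
\delta_k:=\max_{\|g\|_U=1}\big\|(e(g,I))_{I\in\cD_k}\big\|_{\ell_p}\to0,\qquad k\to\infty .
\end{equation}
Indeed, each $g\in U$ is a limit of dyadic step functions, and $U$ is finite dimensional.

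\subsection{Adaptive partitions and free knots}

We use the standard adaptive bisection algorithm (see \cite{De}). Let $\cP(f)$ be the set of maximal dyadic intervals $I\subset[0,J]$ with $e(f,I)\le1$, and let
$$
n(f):=\#\cP(f).
$$
By \eqref{delta}, $\cP(f)$ is a finite partition of $[0,J]$. We call the members of a partition its cells. If $I$ is a union of cells of $\cP(f)$, then by \eqref{chain} their number is $n(A_If)$. Otherwise, $I$ lies inside a cell and $n(A_If)=1$. Therefore
\begin{equation}\label{mono}
n(A_{I'}f)\le n(A_If)\le n(f),\qquad I'\subset I .
\end{equation}

Every cell of the common refinement of several dyadic partitions is a cell of one of them. So the size of the common refinement is at most the sum of their sizes. It follows that for each $D>0$ there is a constant $C(D)$ such that
\begin{equation}\label{sum}
n\Big(\sum_{i=1}^d\lambda_ig_i\Big)\le C(D)\max_in(g_i),\qquad g_i\in U,\quad|\lambda_i|\le D .
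\end{equation}
To see this, note that the sum has error at most $dD$ on each cell of the common refinement of the $\cP(g_i)$. Cutting each cell into $2^k$ equal parts, where $\delta_kdD\le1$, makes all the errors at most one. Thus we can take $C(D)=2^kd$.

\begin{lemma}\label{L:knots}
There is a constant $C_1\ge1$ such that the following hold for every $J$, every $f\in\cS_J$ and every $M\ge J$.

\smallskip\noindent
{\rm(i)} For each dyadic partition $\cP$ of $[0,J]$, we have $\sigma_{5\#\cP}(f)\le2\|(e(f,I))_{I\in\cP}\|_{\ell_p}$.

\smallskip\noindent
{\rm(ii)} There is $\e>0$ such that $n(f/\e)\le3M$ and $\e M^{1/p}\le(2/a)\,\sigma_M(f)$.

\smallskip\noindent
{\rm(iii)} $\sigma_{C_1M}(f)\le\frac12\sigma_M(f)$.
\end{lemma}

\begin{Proof}
(i) When $p=\infty$, we interpolate $f$ at the endpoints of the cells. When $p<\infty$, we take a best affine approximation on each cell and bridge each jump over an arbitrarily short interval. In both cases, there are at most $2\#\cP+3$ pieces.

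(ii) We have $n(f/\e)=J$ for large $\e$. Since some piece of $f$ is not affine, \eqref{half} gives $n(f/\e)\to\infty$ as $\e\to0$. So we can choose $\e$ with
$$
n(f/\e)\le3M<n(2f/\e).
$$
Let $S$ be CPwL with at most $M$ pieces. At most $J\le M$ cells of $\cP(2f/\e)$ have length one, and fewer than $M$ cells have a breakpoint of $S$ in their interior. This leaves more than $M$ cells on which $S$ is affine and whose parent $I$ satisfies $e(f,I)>\e/2$. By \eqref{half}, $\|f-S\|\ge(a\e/2)M^{1/p}$.

(iii) Take $\e$ from (ii), cut each cell of $\cP(f/\e)$ into $2^k$ equal parts, and apply (i). This gives
$$
\sigma_{15\cdot2^kM}(f)\le2\delta_k\e(3M)^{1/p}\le(12\delta_k/a)\,\sigma_M(f).
$$
It remains to fix $k$ with $\delta_k\le a/24$.
\end{Proof}

\section{Proof of the main theorem}\label{S:main}

\subsection{A block of refinement steps in one layer}\label{SS:layer}

In this subsection, we show that a recursion with $L$ steps can be computed with exactly $L$ layers. Let $h_i^\ell$, $1\le i\le m$, $0\le\ell\le L$, be compactly supported CPwL functions on $\R$ which vanish outside $[0,1]$ when $\ell\ge1$. Suppose that $h_i^L=0$ and
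\begin{equation}\label{rec}
h_i^{\ell-1}=q_i^\ell+\sum_{I\in\cQ_\ell}\sum_{j=1}^m\beta^\ell_{ijI}\,h_j^\ell\circ r_I,\qquad\ell=1,\dots,L,
\end{equation}
where
\begin{itemize}
\item $\cQ_\ell$ is a nonempty finite family of dyadic intervals with disjoint interiors;
\item the coefficients $\beta^\ell_{ijI}$ are nonnegative;
\item $q_1^\ell,\dots,q_m^\ell$ are compactly supported CPwL functions whose breakpoints lie in a common set of at most $4\#\cQ_\ell$ points.
\end{itemize}

To evaluate \eqref{rec}, a network must multiply a coefficient that depends on $x$ by a function of the local variable $r_I(x)$. We avoid this product by never storing the local variable itself. The network stores each coefficient together with its product with that variable.

\begin{lemma}\label{L:net}
There is a ReLU network with $2m+1$ inputs and $L$ hidden layers, of widths at most $10m\#\cQ_\ell$, which performs
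\begin{equation}\label{io}
(y,\,u_1,\,u_1x,\,\dots,\,u_m,\,u_mx)\ \mapsto\ y+\sum_{i=1}^mu_ih_i^0(x)
\end{equation}
for all $x,y\in\R$ and all $u_1,\dots,u_m\ge0$.
\end{lemma}

\begin{Proof}
Choose $0<\eta<1/2$ so that all $h_j^\ell$ with $\ell\ge1$ are affine on $[0,\eta]$ and on $[1-\eta,1]$. Let $\theta$ be the trapezoid function which is $0$ outside $[0,1]$, is $1$ on $[\eta,1-\eta]$, and is affine on the two remaining intervals. Let $\rho(x)$ be the point of $[\eta,1-\eta]$ nearest to $x$. The points $0,\eta,1-\eta,1$ divide $\R$ into intervals on each of which $\theta$ or $\rho$ is constant. So $\theta\rho$ is also CPwL, with no other breakpoints. Since $h_j^\ell(0)=h_j^\ell(1)=0$, we have
\begin{equation}\label{trap}
h_j^\ell(x)=\theta(x)\,h_j^\ell(\rho(x)),\qquad x\in\R,\quad\ell\ge1 .
\end{equation}

We describe layer $\ell$. Let $\Xi$ be the set of all breakpoints of the functions $q_i^\ell$, $\theta\circ r_I$ and $(\theta\rho)\circ r_I$, $I\in\cQ_\ell$. Then $\#\Xi\le8\#\cQ_\ell$. The layer receives $(y,u_1,v_1,\dots,u_m,v_m)$, where $u_i\ge0$ and $v_i=u_ix$ for a common $x\in\R$. Its nodes hold $y_+$, $(-y)_+$ and
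$$
(v_i-\xi u_i)_+=u_i(x-\xi)_+,\qquad1\le i\le m,\quad\xi\in\Xi .
$$
There are at most $8m\#\cQ_\ell+2$ nodes. A compactly supported CPwL function with breakpoints in $\Xi$ is a linear combination of the functions $(x-\xi)_+$. Hence the following are linear combinations of the nodes, with fixed weights:
\begin{align*}
y'&:=y+\sum_iu_iq_i^\ell(x),\\
u_j'&:=\sum_{i,I}\beta^\ell_{ijI}\,u_i\,\theta(r_I(x)),\qquad
v_j':=\sum_{i,I}\beta^\ell_{ijI}\,u_i\,(\theta\rho)(r_I(x)).
\end{align*}
We pass these values to the next layer.

At most one $I\in\cQ_\ell$ has $\theta(r_I(x))\ne0$. Put $x':=\rho(r_I(x))$ for this $I$, and $x':=0$ if there is none. Then $u_j'\ge0$ and $v_j'=u_j'x'$ for all $j$, so the next layer receives an input of the required form. Moreover, \eqref{rec} and \eqref{trap} give
$$
y+\sum_iu_ih_i^{\ell-1}(x)=y'+\sum_ju_j'h_j^\ell(x').
$$
Since $h_j^L=0$, the value $y'$ formed from layer $L$ is the desired output.
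\end{Proof}

Closed polygonal curves were introduced in \cite{BG} to carry the local variable across dyadic points. The curve $(\theta,\theta\rho)$ is of this kind. Here it passes through the origin, which allows its nonnegative multiples to carry the coefficients as well.

\subsection{The adaptive trees are balanced}\label{SS:balance}

In \eqref{rec}, the same $m$ functions must serve on all the cells of one level, although the functions $A_I\phi$ and their adaptive partitions vary with $I$. In this subsection, we choose these $m$ functions. For $M\ge1$, let
$$
B_M:=\{g\in U:\ n(g)\le M\}.
$$
This set is symmetric and contains $B_1$, which is the unit ball of $U$. It is the union, over the finitely many dyadic partitions $\cP$ of $[0,1]$ with at most $M$ cells, of the closed sets $\{g:\ e(g,I)\le1\text{ for all }I\in\cP\}$. Each of these is bounded by \eqref{half}. So $B_M$ is compact.

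As in Auerbach's lemma, we choose $g_1,\dots,g_d\in B_M$ to maximize $|\det(g_1,\dots,g_d)|$, and we call this an {\it extremal basis} for $B_M$. By Cramer's rule,
\begin{equation}\label{coord}
\text{every $g\in B_M$ can be written as }\ g=\sum_{i=1}^d\lambda_ig_i,\qquad|\lambda_i|\le1 .
\end{equation}
We have no bound on the conditioning of these bases as $M\to\infty$. The next proof does not need one, because the determinant of an operator is the same in every basis.

\begin{lemma}\label{L:balance}
There is a constant $\Gamma\ge1$ such that $n(g)\le\Gamma\,n(A_bg)$ for all $g\in U$ and $b=0,1$.
\end{lemma}

\begin{Proof}
Let $M:=n(A_bg)$, and take an extremal basis for $B_M$. By \eqref{mono}, $A_b$ maps $B_M$ into itself. So, by \eqref{coord}, the entries of the matrix of $A_b$ in this basis have modulus at most one. The entries of the inverse matrix then have modulus at most $(d-1)!/|\det A_b|$. Since $A_bg\in B_M$, the coordinates of $g=A_b^{-1}(A_bg)$ have modulus at most
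$$
D:=d!/\min\{|\det A_0|,|\det A_1|\}.
$$
Now \eqref{sum} gives $n(g)\le C(D)M$.
\end{Proof}

\begin{lemma}\label{L:split}
Let $f\in\cS_J$, or let $f\in U$ and $J=1$. For each $M\ge1$, there is a dyadic partition $\cQ$ of $[0,J]$ with
$$
\#\cQ\le J+\Gamma\,n(f)/M
$$
such that $A_If\in B_M$ for every dyadic interval $I$ contained in a cell of $\cQ$.
\end{lemma}

\begin{Proof}
Let $\cQ$ consist of the maximal dyadic intervals $I\subset[0,J]$ with $n(A_If)\le M$. The last assertion follows from \eqref{mono}. At most $J$ cells of $\cQ$ have length one. Any other cell $I$ has a parent $I^*$ with $n(A_{I^*}f)>M\ge1$. Then $e(f,I^*)>1$, so $I$ is a union of cells of $\cP(f)$. Their number is $n(A_If)$, which exceeds $M/\Gamma$ by Lemma \ref{L:balance}. Hence there are at most $\Gamma n(f)/M$ such cells $I$.
\end{Proof}

\subsection{Assembling the network}

We now combine the last two subsections. The result is the main theorem, except for a factor that is exponential in $L$.

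\begin{theorem}\label{T:assemble}
There are constants $C_2,C_3\ge1$ with the following property. Let $f\in\cS_J$, $K_1\ge J$ and $K_2,\dots,K_L\ge1$. Then some network with $L$ hidden layers, of widths at most $C_2K_\ell$, has an output $S$ satisfying
$$
\|f-S\|\le C_3^L\,\sigma_{K_1\cdots K_L}(f).
$$
\end{theorem}

\begin{Proof}
Let $M:=K_1\cdots K_L$. By (ii) of Lemma \ref{L:knots}, after multiplying $f$ by a constant we may assume that
\begin{equation}\label{normal}
n(f)\le3M,\qquad M^{1/p}\le(2/a)\,\sigma_M(f).
\end{equation}
Put $M_\ell:=K_{\ell+1}\cdots K_L$, with $M_L=1$, and $m:=2d$. For $1\le\ell\le L$, let $g_1^\ell,\dots,g_m^\ell$ be the elements of an extremal basis for $B_{M_\ell}$ and their negatives, extended by zero outside $[0,1]$. Let $g_1^0:=f$ and $g_i^0:=0$ for $i>1$.

We first choose the partitions. Let $\cQ_1$ be given by Lemma \ref{L:split} for $f$ and $M_1$. It has at most $J+3\Gamma K_1$ cells. For $\ell\ge2$, we apply that lemma with $M_\ell$ to each of the $d$ basis elements of level $\ell-1$, and we let $\cQ_\ell$ be the common refinement of the resulting partitions. Since $M_{\ell-1}=K_\ell M_\ell$, it has at most $d(1+\Gamma K_\ell)$ cells. Thus, for every $\ell$,
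\begin{equation}\label{sizeQ}
\#\cQ_\ell\le4d\Gamma K_\ell,\qquad A_Ig_i^{\ell-1}\in B_{M_\ell}\quad\text{for all $i$ and all }I\in\cQ_\ell .
\end{equation}
By \eqref{coord}, we can write $A_Ig_i^{\ell-1}=\sum_{j=1}^m\lambda^\ell_{ijI}g_j^\ell$ with $\lambda^\ell_{ijI}\ge0$ and $\sum_j\lambda^\ell_{ijI}\le d$. With $\beta^\ell_{ijI}:=|I|^{-1/p}\lambda^\ell_{ijI}$, formula \eqref{local} becomes
\begin{equation}\label{recg}
g_i^{\ell-1}=\bar q_i^\ell+\sum_{I\in\cQ_\ell}\sum_{j=1}^m\beta^\ell_{ijI}\,g_j^\ell\circ r_I,
\end{equation}
where $\bar q_i^\ell$ is affine on each cell of $\cQ_\ell$ and vanishes outside these cells.

When $p=\infty$, the function $\bar q_i^\ell$ is the CPwL interpolant of $g_i^{\ell-1}$, and we set $q_i^\ell:=\bar q_i^\ell$. When $p<\infty$, we obtain a CPwL function $q_i^\ell$ by bringing $\bar q_i^\ell$ linearly to zero over a short interval at each end of each cell. We use the same short intervals for all $i$, and we make them so short that $\|q_i^\ell-\bar q_i^\ell\|\le1$.

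Now define $h_i^\ell$ by \eqref{rec}, starting from $h_i^L=0$. All the assumptions of \S\ref{SS:layer} hold. We feed $(0,1,x,0,\dots,0)$ to the network of Lemma \ref{L:net}. This shows that $S:=h_1^0$ is the output of a network with $L$ hidden layers, of widths at most $80d^2\Gamma K_\ell$.

It remains to estimate $\omega_\ell:=\max_i\|g_i^\ell-h_i^\ell\|$. Since $B_1$ is the unit ball of $U$, we have $\omega_L\le C_0$ for a constant $C_0$. We subtract \eqref{rec} from \eqref{recg}. The term belonging to a cell $I$ is supported in $I$ and has norm at most $d\omega_\ell$. Hence
\begin{equation}\label{step}
\omega_{\ell-1}\le1+d\,(\#\cQ_\ell)^{1/p}\omega_\ell .
\end{equation}
By \eqref{sizeQ}, this implies $1+\omega_{\ell-1}\le8d^2\Gamma K_\ell^{1/p}(1+\omega_\ell)$. Therefore
$$
\|f-S\|\le\omega_0\le(1+C_0)(8d^2\Gamma)^LM^{1/p},
$$
and \eqref{normal} completes the proof.
\end{Proof}

\subsection{Proof of Theorem \ref{T:main}}

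The lower bound is \eqref{count}. For the upper bound, we trade the factor $C_3^L$ for a constant factor in each width. Fix an integer $k\ge0$ with $2^k\ge C_3$, and put $C_4:=C_2C_1^k$. Let $f\in\cS_J$, and suppose that $W_1\ge C_4J$ and $W_2,\dots,W_L\ge C_4$. Set
$$
K_\ell:=W_\ell/C_2,\qquad M:=(W_1/C_4)\cdots(W_L/C_4)\ge J .
$$
Then $K_1\cdots K_L=C_1^{kL}M$. Theorem \ref{T:assemble}, followed by $kL$ applications of (iii) of Lemma \ref{L:knots}, gives
\begin{equation}\label{general}
E_{\bW}(f)\le C_3^L2^{-kL}\sigma_M(f)\le\sigma_{(W_1/C_4)\cdots(W_L/C_4)}(f).
\end{equation}
Taking $f=\phi$, $J=N$ and $C_*:=NC_4$ proves the theorem.\hfill$\Box$

\section{The rate of approximation of refinable functions}\label{S:rate}

In this section, we prove Theorem \ref{T:rate} and compute $s$ in examples. The functions $g_k:=\phi_k-P\phi_k$ span $U$. Hence, for dyadic $I\subset[0,1]$, the operator norm $\|A_I\|$ on $U$ is comparable to
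$$
\max_k\|A_Ig_k\|_U=\max_ke(\phi,I+k-1).
$$
So $\tau$ is also the infimum of those $t>0$ for which
$$
Z(t):=\sum_{I\subset[0,1]}\|A_I\|^t=\sum_{k\ge0}\ \sum_{b_1,\dots,b_k\in\{0,1\}}\|A_{b_k}\cdots A_{b_1}\|^t
$$
is finite. The growth rate of the inner sums defines the $t$-radius of the pair $A_0,A_1$. Quantities of this type are classical in the $L_p$ and multifractal theory of refinable and self-similar functions \cite{Ji,Ja,Pr}, and the computation of $\sigma_M(\phi)$ below follows familiar lines.

\subsection{Proof of Theorem \ref{T:rate}}

For $I\in\cD_k$, we have $a^k\le\|A_I\|\le\delta_k$. The first inequality gives $\tau>0$. The second, with \eqref{delta} and submultiplicativity, shows that $\max_{I\in\cD_k}\|A_I\|$ decays geometrically. So $\tau<\infty$. By Theorem \ref{T:main}, it suffices to prove that $s>0$ and
\begin{equation}\label{sigmarate}
\kappa M^{-s}\le\sigma_M(\phi)\le C(s')M^{-s'},\qquad M\ge1,\quad s'<s .
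\end{equation}
Since $\sigma_M(\phi)$ is nonincreasing and at most $\|\phi\|$, we need only consider large $M$.

For the upper bound, let $t>\tau$ and $0<\e\le1$. Each cell of $\cP(\phi/\e)$ of length less than one is a half of an interval $I$ with $e(\phi,I)>\e$. Hence
$$
n(\phi/\e)\le N+2\e^{-t}\sum_Ie(\phi,I)^t\le C_t\e^{-t}.
$$
We take $\e:=(5C_t/M)^{1/t}$ and apply (i) of Lemma \ref{L:knots} to $\cP(\phi/\e)$. This gives $\sigma_M(\phi)\le2\e M^{1/p}$, which proves the upper bound when $t$ is close enough to $\tau$.

For the lower bound, we claim that every dyadic partition $\cP$ of $[0,1]$ satisfies
\begin{equation}\label{kraft}
\sum_{I\in\cP}\|A_I\|^\tau\ge1 .
\end{equation}
Suppose not. Then $\cP\ne\{[0,1]\}$, and $z:=\sum_{I\in\cP}\|A_I\|^t<1$ for some $0<t<\tau$. A dyadic interval $I\subset[0,1]$ either is one of the finitely many that strictly contain a cell of $\cP$, or lies in a cell $I_1$. In the latter case, $A_I=A_{r_{I_1}(I)}A_{I_1}$. Repeating this, we write $A_I=A_{I'}A_{I_j}\cdots A_{I_1}$, where $j\ge0$, the intervals $I_1,\dots,I_j$ are cells, and $I'$ belongs to that finite set. These intervals determine $I$. Thus $Z(t)$ is at most a constant times $\sum_jz^j<\infty$, which contradicts $t<\tau$.

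Now take $\e$ from (ii) of Lemma \ref{L:knots}, and let $\cP$ be the common refinement of the partitions $\cP(g_k/\e)$, $k=1,\dots,N$. It has at most $n(\phi/\e)\le3M$ cells, and $\|A_I\|\le C\e$ for each of them. By \eqref{kraft}, $3M(C\e)^\tau\ge1$. Therefore
$$
\sigma_M(\phi)\ge(a/2)\,\e M^{1/p}\ge\kappa M^{-s}.
$$
Finally, (iii) of Lemma \ref{L:knots} shows that $\sigma_M(\phi)=O(M^{-\gamma})$ for some $\gamma>0$. So $s>0$.\hfill$\Box$

\subsection{Masks with four coefficients}

Consider the masks given by
$$
c(z)=(1+z)^2(\mu+\nu z),\qquad\mu+\nu=\tfrac12,\quad0<|\mu|,|\nu|<1 .
$$
For these, \eqref{refine} has a continuous solution whose integer shifts reproduce the affine functions \cite{DL}. So $\cF={\rm span}\{\phi_1,\phi_2,\phi_3\}$. The nonzero functions $\phi_1,\phi_3$ satisfy $R_0\phi_1=\mu\phi_1$ and $R_1\phi_3=\nu\phi_3$. They cannot both be affine, because on the affine functions $R_0$ and $R_1$ have only the eigenvalues $1$ and $1/2$. Thus $\dim\cF=3$ and $d=1$.

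A direct computation gives $\det T_0=\mu/2$ and $\det T_1=\nu/2$. It follows that $A_0=2^{-1/p}\mu$ and $A_1=2^{-1/p}\nu$. So $Z(t)$ is a geometric series, and $\tau$ is the root of $|\mu|^\tau+|\nu|^\tau=2^{\tau/p}$. In the uniform norm, which we use for the rest of this section, this reads
\begin{equation}\label{moran}
|\mu|^{1/s}+|\nu|^{1/s}=1 .
\end{equation}

When $\mu,\nu>0$, these are masks of corner cutting schemes. The choice $\mu=\nu=1/4$ gives the quadratic B-spline and $s=2$. Every other positive choice gives a less smooth function, and yet $s>2$, because $\sqrt\mu+\sqrt\nu<1$. The smoothest function of this family is thus the hardest one to approximate.

The choice $\mu=(1+\sqrt3)/4$, $\nu=(1-\sqrt3)/4$ gives the Daubechies scaling function. Its H\"older exponent is $\alpha:=-\log_2\mu\approx0.550$, whereas \eqref{moran} gives $s\approx1.263$. The next proposition shows that no implementation of the usual cascade iterates reaches this rate.

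\begin{prop}
Let $\phi$ be this Daubechies scaling function. There is $\kappa'>0$ with the following property. If $g$ is CPwL with integer breakpoints and support in $[0,3]$, and if $V^ng\in\Upsilon^{W,L}$, then
$$
\|\phi-V^ng\|_{L_\infty(\R)}\ge\kappa'(W+1)^{-\alpha L}.
$$
\end{prop}

\begin{Proof}
If $n\ge1$ and $Vg$ also has integer breakpoints, we replace $(g,n)$ by $(Vg,n-1)$. So we may assume that either $n=0$ or $Vg$ has a breakpoint in $\frac12+\mathbb Z$. In the second case, let $G_n$ be the vector of the three pieces of $V^ng$, so that $G_1$ has a breakpoint at $1/2$. For each $I\in\cD_{n-1}$, the function $R_IG_n$ is $G_1$ multiplied by a product of the invertible matrices $T_0,T_1$. Hence $G_n$ has a breakpoint at the midpoint of $I$, and $V^ng$ has at least $2^{n-1}$ breakpoints.

In both cases, $2^n\le2(W+1)^L$. Since $V^ng$ is affine on $[0,2^{-n}]$, the error is at least $e(\phi,[0,2^{-n}])=2^{-\alpha n}e(\phi,[0,1])$. The last factor is positive, because $R_0\phi_1=\mu\phi_1$ with $\mu\notin\{1,1/2\}$.
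\end{Proof}

\section{Consequences for subdivision and $n$-term wavelet approximation}\label{S:wavelets}

In this section, we pass from $\phi$ to functions built from it. A convergent subdivision scheme with finitely many control points $y_j$ produces a function $f=\sum_jy_j\phi(\cdot-j)$. We may assume that the first nonzero control point is $y_0$. The first $N$ pieces of $f$ are then related to $\phi_1,\dots,\phi_N$ by an invertible triangular matrix. So $f\in\cS_J$ for some $J$, and \eqref{general} applies to $f$. The constant $C_4$ is independent of the control points, and their number restricts only the width of the first layer. Since the pieces of $f$ span $\cF$ modulo affine functions, the proof of Theorem \ref{T:rate} also applies, with the same $s$.

Translating or dilating $f$ multiplies $E_{\bW}(f)$ and $\sigma_M(f)$ by a common factor. Therefore Theorems \ref{T:main} and \ref{T:rate} hold, with the same exponent, for every nonzero wavelet of the form $\psi=\sum_jy_j\phi(2\cdot-j)$ with finitely many terms.

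Now let $p=2$, and suppose that the dyadic dilates and shifts of such a $\psi$ form an orthonormal basis of $L_2(\R)$. Let $\sigma_n^\psi(f)$ be the error of best $n$-term approximation of $f$ in this basis. In \cite{Dea}, each term is approximated by its own network, and an algebraic $n$-term rate is matched with depth of order $n\log n$. Lemma \ref{L:net} lets all the terms share one network, which removes the logarithm. For Besov balls, faster rates are known through bit extraction \cite{Si}. The following comparison holds for each individual $f$.

\begin{theorem}
There is an integer $C$, depending only on $\phi$ and $\psi$, such that
$$
E_{C,Cn}(f)\le\sigma_n^\psi(f)+2^{-n}\|f\|,\qquad f\in L_2(\R),\quad n\ge1 .
$$
\end{theorem}

\begin{Proof}
Here dyadic intervals may have any length, and the value of $C$ may change from line to line. We assume that $\|f\|=1$. Let $g_1,\dots,g_m$, $m=2d$, be the elements of a fixed basis of $U$ and their negatives. Each $g\in U$ is a combination of the $g_j$ with nonnegative coefficients whose sum is at most $C\|g\|_U$.

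We first repeat the construction of Theorem \ref{T:assemble}, with $g_j^\ell=g_j$ and $\cQ_\ell=\cD_k$ at all levels. Now $\sum_j\lambda^\ell_{ijI}\le Ce(g_i,I)$. So \eqref{step} is replaced by $\omega_{\ell-1}\le\zeta+C\delta_k\omega_\ell$, where the bound $\zeta$ on $\|q_i^\ell-\bar q_i^\ell\|$ is at our disposal. We fix $k$ with $C\delta_k\le1/2$ and take $\zeta=2^{-L}$. This gives a network $\cN$ of bounded width and depth $L$ which performs \eqref{io}, with $\|g_j-h_j^0\|\le C2^{-L}$.

Let $F$ be a best $n$-term approximation to $f$. The support of each of its terms is covered by at most $C$ dyadic intervals $Q$ such that $R_Q$ maps that term into $\cF$. The endpoints of all these intervals cut their union into at most $Cn$ intervals $\Delta$. Fix $\Delta$. The covering intervals that contain $\Delta$ are nested. Let $Q$ be the smallest of them, and let $F_\Delta$ be the sum of the corresponding terms. Then $F=F_\Delta$ on $\Delta$, and $\|F_\Delta\|\le1$ by orthonormality. Also $R_QF_\Delta\in\cF$, by the invariance of $\cF$. As in \eqref{local}, we obtain
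$$
F(x)=y(x)+\sum_{j=1}^mu_j\,g_j(r_Q(x)),\qquad x\in\Delta,
$$
where $y$ is affine, $u_j\ge0$ and $\sum_ju_j\le C|Q|^{-1/2}$.

Define $z:\R\to\R^{2m+1}$ on each $\Delta$ by
$$
z(x):=\big(y(x),\,u_1,\,u_1r_Q(x),\,\dots,\,u_m,\,u_mr_Q(x)\big),
$$
and by zero elsewhere. The function $F-\cN\circ z$ has norm at most $C2^{-L}$ on each $\Delta$ and vanishes elsewhere. Hence $\|F-\cN\circ z\|\le C\sqrt n\,2^{-L}$, which is at most $2^{-n-1}$ for some $L\le Cn$.

We bridge the jumps of $z$ linearly over short intervals and obtain a compactly supported CPwL map $\tilde z$ with at most $Cn$ breakpoints. Its values stay in a fixed bounded set as the intervals shrink, and $\cN$ is continuous. So we can arrange that $\|\cN\circ z-\cN\circ\tilde z\|\le2^{-n-1}$. Finally, $\tilde z$ is a sum of at most $Cn$ vector multiples of functions $(x-\xi)_+$. A network of bounded width and depth $Cn$ computes it by forming one such function in each layer while forwarding $x$ and the partial sum. Concatenating this network with $\cN$ completes the proof.
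\end{Proof}

\end{document}
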